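# The critical sequencing depth for bursty gene expression

Claude

*Autonomous unpublished manuscript*

How deeply must cells be sequenced before further reads stop helping, whichever populations are being compared? We answer this for Poisson read counts under a gamma burst model, with arbitrarily distributed cell states and bounded shapes of at least 1/2. For $G$ genes, consider all pairs of populations that $n$ noise-free cells can tell apart. Sequencing loses only a constant factor in cell number on every such pair if and only if the depth, in reads per burst, is at least of order $t^*$. Here $t^*=\log n\,(\log\log n)^2$ for $G\le\log n$ and $t^*=\sqrt G\,(\log n)^{3/2}$ for $G\ge\log^3 n$, with an explicit transition between them. For negative binomial populations with $K$ states above an expression floor, a depth of order $\log^2(Kn)$ suffices for any number of genes.

---

A single-cell experiment divides a fixed number of reads among its cells. Zhang, Ntranos and Tse<sup>1</sup> formalized this tradeoff. They showed that about one read per cell per gene is optimal for moments, inactive probabilities and parametric marginal distributions. Subsampling studies also find diminishing returns from depth<sup>2,3</sup>. However, a dataset is usually reused for questions that were unknown when it was designed. One would therefore like a depth that works without specifying the question.

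For unrestricted expression distributions, existing theory is discouraging. The allocation of Kim, Kubal and Schiebinger<sup>4</sup> for Wasserstein recovery uses a depth that grows as a power of the budget. In a Gaussian version of the problem, Wang et al.<sup>5</sup> show that adaptive resampling gains polynomial factors for medians and maxima. These settings allow the expression distribution to have arbitrarily fine features. Standard expression models do not, because cells in the same state still differ through intrinsic noise<sup>6</sup>.

Here we include that noise and compare sequencing with exact measurement of each cell. No design on the same cells, however deep or adaptive, can beat this benchmark. In a gamma burst model with bounded shapes of at least 1/2, we determine the worst-case loss against it, up to constants in the exponent. The result holds jointly in the numbers of genes, cells and reads.

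The closest mathematical work concerns Gaussian mixtures. Jiang and Zhang<sup>7</sup> and Chen and Wu<sup>8</sup> bound the relative Fisher information of one-dimensional mixtures, or a regularized version of it, by their Hellinger distance. This controls the effect of an infinitesimal amount of added noise. The upper bound of Chen and Wu for sub-Gaussian priors already contains a factor $\log\cdot(\log\log)^2$. Other work compares different divergences at a fixed noise level<sup>9,10</sup>, or shows that noise must contract a divergence<sup>11</sup>. Our inequality limits the contraction caused by a finite amount of count noise. It needs no tail condition and has a matching lower bound in every dimension.

## Results

**Model overview.** A population $P$ is an arbitrary distribution of cell states $\lambda\in[0,\infty)^G$. Given the state, the genes are independent, with

$$N_g\sim\mathrm{Poi}(\lambda_g),\qquad X_g\sim\mathrm{Gamma}(r_g+N_g),\qquad Y_g\sim\mathrm{Poi}(tX_g).\tag{1}$$

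Gamma variables have unit scale. The expression $X_g$ is thus a basal amount plus $N_g$ exponential bursts, and $Y_g$ is its read count. The depth $t$ is the mean number of reads per burst. The shapes $r_g$ are known and do not depend on the state or the population.

Taking $\lambda_g=(z_g-1)\,\mathrm{Gamma}(r_g)$ gives the *overdispersion model*

$$X_g=z_g\,\mathrm{Gamma}(r_g),\qquad z\in[1,\infty)^G\text{ arbitrarily distributed}.\tag{2}$$

Here the counts are negative binomial given the state $z$. The constraint $z_g\ge1$ is an expression floor, and a gene at the floor receives $r_gt$ reads per cell on average. For such genes the rule of ref. 1 corresponds to constant $t$.

**Critical depth.** Suppose that $n$ noise-free cells distinguish two populations, and put $L=\log n$. For bounded shapes of at least 1/2, sequencing loses only a constant factor on every such pair exactly when $t$ is at least of order $t^*$ (Table 1 and Theorem 1).

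**Table 1 The critical depth.**

| Number of genes | $t^*(G,n)$ |
|---|---|
| $G\le L$ | $L\log^2L$ |
| $L<G\le L^3$ | $G\log^2(eL^3/G)$ |
| $G>L^3$ | $\sqrt G\,L^{3/2}$ |

A depth much larger than $t^*$ therefore wastes reads on every such comparison. At any depth $1\le t\ll t^*$, some comparison needs more reads than it would at $t^*$.

**Populations with few states.** In the overdispersion model, the dependence on $G$ disappears when the number $K$ of states is limited. A depth of order $\log^2(Kn)$ then suffices, for any positive shapes (Theorem 2). The same holds for continuous families of states, with $K$ a covering number.

**Consequences for design.** Under the assumptions of Theorem 1, the guarantee extends to estimating any population average over any convex class (Corollary 3a). Up to constant factors in error and cell number, the common depth $t^*$ matches every design on $n$ cells, adaptive or not.

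For a fixed panel of genes with uniformly sub-exponential expression, the guarantee extends to every decision problem with bounded loss (Corollary 3b). At depth $t^*$ the cost is a polylogarithmic factor in cell number. At a fixed depth $t\ge1$, it suffices to use $n^{1+O(\log^2(et)/t)+o(1)}$ cells. In this sense a large, budget-independent depth is nearly optimal in the exponent for all tasks at once.

It is not exactly optimal. Detecting one rare cell type from one marker gene can already require logarithmic depth, with every fixed depth losing a power of the budget (Proposition 4).

## Discussion

Intrinsic noise explains why shallow sequencing can serve questions it was not designed for. It smooths the expression distribution, and the remaining differences between populations cannot be erased quickly by further noise. Theorem 1 quantifies how quickly they can be erased.

Several restrictions matter in practice:

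- The constants are not optimized, so the results are scaling laws and not numerical recommendations.
- The model excludes state-dependent shapes and genes that are exactly silent. It also ignores the finite number of molecules in a library.
- The populations in the lower bound of Theorem 1 have large burst rates. We do not claim that bound within model (2), where Proposition 4 gives a logarithmic lower bound.
- The estimators in Corollary 3 need not be computationally efficient.

## Methods

**Model.** For two densities define

$$\Delta(p,q)=\frac12\int\frac{(p-q)^2}{p+q},\qquad H^2(p,q)=1-\int\sqrt{pq}.$$

Then $H^2\le\Delta\le2H^2$. The number of samples needed to test $p$ against $q$ with error at most 0.1 is therefore of order $1/\Delta$. Write $P_X$ and $P_Y$ for the laws of one cell's expression and counts, and put

$$n_\infty=\frac1{\Delta(P_X,Q_X)},\qquad n_t=\frac1{\Delta(P_Y,Q_Y)},\qquad \mathcal E(G,n,t)=\sup_{P,Q:\ n_\infty\le n}\frac{n_t}{n_\infty}.$$

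Data processing gives $n_t\ge n_\infty$. The budget needed at depth $t$ is proportional to $t\,n_t$. If genes receive different numbers of reads per burst, the upper bounds hold with $t$ the smallest of these, by thinning.

Let $\kappa=\sqrt{1+G/L}$ and

$$\Psi=\Psi(L,\kappa,t)=L\cdot\begin{cases}(\kappa/t)^2,&t\le\kappa,\\ (\kappa/t)^{1/2},&\kappa\le t\le\kappa^3,\\ (\kappa^2/t)\log^2(et/\kappa^3),&t\ge\kappa^3.\end{cases}\tag{3}$$

Changing an argument by a bounded factor changes $\Psi$ by a bounded factor. Also,

$$L\kappa/t\le\Psi\le CL\sqrt{\kappa/t}\qquad(t\ge\kappa).\tag{4}$$

**Critical depth.**

**Theorem 1.** *Consider model (1) with $1/2\le r_g\le r_+$. There are $c,C>0$, depending only on $r_+$, such that for all $G\ge1$, $n\ge C$ and $t\ge1$,*

$$c\Psi-C\ \le\ \log\mathcal E(G,n,t)\ \le\ C\Psi+C.$$

*In particular, $\mathcal E\le C$ for $t\ge t^*$, and $\mathcal E\ge c\exp(c\sqrt{t^*/t})$ for $1\le t\le t^*$.*

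The last sentence follows because $\Psi\asymp1$ at $t^*$ and $\sqrt t\,\Psi$ is nonincreasing up to a constant factor.

**Populations with few states.**

**Theorem 2.** *Consider model (2) with any $G$ and any $r_g>0$. The following hold with universal constants.*

*(a) If $P$ and $Q$ together have at most $K$ states, then $n_t\le n_\infty(Kn_\infty)^{C/\sqrt t}$ for $t\ge C$.*

*(b) Let $n\ge\max(2,n_\infty)$. Suppose both supports are covered by $K$ balls of radius $c/\sqrt n$ in the metric $d(z,z')^2=\sum_gr_g\log^2(z_g/z'_g)$. Then $n_t\le Cn_\infty$ for $t\ge C\log^2(Kn)$.*

**Consequences for design.** A *design on $n$ cells* is any randomized procedure applied to the exact expression vectors of $n$ independent cells. This includes every adaptive allocation of reads among them.

**Corollary 3.** *Assume the setting of Theorem 1.*

*(a) Let $T$ be an affine functional on a convex class $\mathcal P$ of populations. Suppose some design on $n$ cells estimates $T$ within $\varepsilon$ with probability at least 0.9 throughout $\mathcal P$. Then $Cn$ cells at the common depth $t^*$ estimate it within $3\varepsilon$ with probability at least 0.9 throughout $\mathcal P$.*

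*(b) Fix $G$ and $\mu$, and consider the populations with $\mathbb Ee^{X_g/\mu}\le2$ for all $g$. From $N$ sequenced cells one can generate a sample within 0.01 in total variation of $n$ noise-free cells, uniformly over this class. As $n\to\infty$, it suffices to take*

$$N=n(\log n)^{2G+o(1)}\ \text{ at depth }t^*,\qquad N=n^{1+C\log^2(et)/t+o(1)}\ \text{ at any fixed depth }t\ge1.$$

**Proposition 4.** *In model (2), take $G=r_1=1$. Let $P$ have the single state $z=1$, and let $Q$ move a fraction $p$ of the cells to $z=3$. For small $p$, uniformly in $t\ge1$,*

$$n_\infty\asymp p^{-3/2},\qquad n_t\asymp p^{-3/2-\gamma(t)},\qquad\text{where }\gamma(t)\asymp1/t.$$

*Hence the budget $t\,n_t$ is minimized over $t\ge1$ at $t\asymp\log(1/p)$.*

## Supplementary Note 1: Upper bound in Theorem 1

We represent sequencing as a diffusion and continue that diffusion to complex times. The proof combines a Li–Yau inequality<sup>12</sup>, weighted energy estimates in the manner of Davies<sup>13</sup>, and harmonic measure. Analytic continuation has been used for related deconvolution problems<sup>14</sup>.

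**Sequencing as additional burst noise.** For $s\ge0$ put $v=1+s$. Given the state, let

$$X_g^{(s)}=v\,\mathrm{Gamma}(r_g+\mathrm{Poi}(\lambda_g/v))$$

independently over genes. This is a squared Bessel transition<sup>15</sup>, with Laplace transform $(1+vu)^{-r_g}e^{-\lambda_gu/(1+vu)}$.

The kernel $x\mapsto\delta\,\mathrm{Gamma}(r_g+\mathrm{Poi}(x/\delta))$ replaces a Laplace transform $\varphi(u)$ by $(1+\delta u)^{-r_g}\varphi(u/(1+\delta u))$. It therefore sends $X^{(s)}$ to $X^{(s+\delta)}$. When $s=0$ and $\delta=1/t$, its Poisson variable is the read count.

Let $h(s)$ be the divergence $\Delta$ between the laws of $X^{(s)}$ under $P$ and $Q$. By data processing, for any positive shapes,

$$h\text{ is nonincreasing},\qquad h(0)=1/n_\infty,\qquad h(1/t)\le1/n_t.\tag{5}$$

Set $\delta=1/t$. We must show that $h(0)\ge e^{-L}$ implies $h(\delta)\ge h(0)e^{-C-C\Psi}$. Since $\Delta$ is continuous in total variation, we may assume that $P$ and $Q$ have compact support, after increasing $L$ by one.

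**Kernel estimates.** Take densities and integrals with respect to $\prod_gx_g^{r_g-1}dx_g$. Define

$$R=\sum_gr_g,\qquad \mathcal A=\sum_g(x_g\partial_g^2+r_g\partial_g),\qquad \Gamma(f_1,f_2)=\sum_gx_g\,\partial_gf_1\,\partial_gf_2,$$

and write $\Gamma(f)=\Gamma(\bar f,f)$. Note that $R\le r_+\kappa^2L$.

The density $k_v$ of $X^{(s)}$ given $\lambda$ solves $\partial_vk_v=\mathcal Ak_v$. Since $r_g\ge1/2$, Poisson's integral for the Bessel function gives

$$k_v(x)=\mathrm{const}\cdot v^{-R}\,\mathbb E_Ue^{-T/v},\qquad T=\sum_g\big(\lambda_g+x_g-2\sqrt{\lambda_gx_g}\,U_g\big)\ge0.\tag{6}$$

The $U_g$ are independent, with density proportional to $(1-u^2)^{r_g-3/2}$ on $[-1,1]$. They are random signs when $r_g=1/2$.

In the variable $y_g=\sqrt{x_g}$, the $g$th term of $\mathcal A$ is $\frac14\big(\partial_y^2+(2r_g-1)y^{-1}\partial_y\big)$. By (6), $\log k_v$ equals $-\sum_g x_g/v$ plus a sum of even convex functions of the $y_g$. Thus $\mathcal A\log k_v\ge-R$ for $v\ge1$. Equivalently,

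$$\Gamma(k_v)/k_v\le\mathcal Ak_v+Rk_v.\tag{7}$$

For $\operatorname{Re}w>-1$ define the holomorphic families

$$m_w=\tfrac12\int k_{1+w}\,d(P+Q),\qquad D_w=\tfrac12\int k_{1+w}\,d(P-Q).$$

For real $s\ge 0$, we have $|D_s|\le m_s$ and $h(s)=\int D_s^2/m_s$.

Let $\operatorname{Re}w\ge-1/2$, $s\ge0$, $p\ge1$ and $\eta=(s-w)/(1+w)$. Apply Hölder's inequality over $(\lambda,U)$ in (6), and use $\int k_v=1$ for every $v>0$. This gives

$$\max\Big\{\int|D_w|^pm_s^{1-p},\ \int|m_w|^pm_s^{1-p}\Big\}\le\Big(\frac{|1+\eta|^p}{1+p\operatorname{Re}\eta}\Big)^R$$

whenever the denominator is positive. For $p|\eta|\le1/2$, the right side is at most $\exp(2Rp^2|\eta|^2)$. Since $|\eta|\le2|s-w|$,

$$\int|D_w|^pm_s^{1-p},\ \int|m_w|^pm_s^{1-p}\le e^{r_+L/2}\qquad\text{if }p|s-w|\le\frac1{4\kappa}.\tag{8}$$

The case $p=1$ also gives

$$\|D_w\|_1\le\big(|1+w|/\operatorname{Re}(1+w)\big)^R\le e^{2R(\operatorname{Im}w)^2}.\tag{9}$$

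**Small depths.** The logarithm of the norm of a holomorphic Banach-valued function is subharmonic. Apply this to $\log\|D_{\delta w}\|_1$ on the rectangle $(-\frac12,3)\times(-1,1)$.

By (9), this function is at most $2R\delta^2$. On the segment $[1,2]$ it is at most $\frac12\log h(\delta)$, by Cauchy–Schwarz and (5). At zero it is at least $\log h(0)\ge-L$. The two-constants theorem gives

$$\log(1/h(\delta))\le C(L+G/t^2).$$

This proves the claim for $1\le t\le C_1\kappa$, for any fixed $C_1$. From now on assume $t\ge C_1\kappa$, with $C_1$ large.

**A regular weight.** Put

$$\Lambda=(16+4r_+)\kappa L,\qquad W=\int_0^\infty\Lambda e^{-\Lambda s}m_s\,ds,\qquad F(w)=\int\frac{|D_w|^2}W.$$

Integration by parts in $s$ gives $\mathcal AW=\Lambda(W-m_0)$. Inequality (7) passes to mixtures by Cauchy–Schwarz. Hence

$$\mathcal AW\le\Lambda W,\qquad\Gamma(W)\le MW^2,\qquad M:=\Lambda+R\le C\kappa^2L.\tag{10}$$

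Let $\rho=1/(16\kappa)$ and $\tau=\delta+1/\Lambda$. For large $C_1$ and $n$ we have $\tau\le\rho$.

**Lemma 5.** *For some $0<\gamma\le\min(1/3,\,6\kappa\tau)$, the following hold.*

1. $F(0)\ge h(0)/6$.
2. $F(\delta)\le e^{1+CL\gamma}h(\delta)^{1-\gamma}$.
3. $F(\delta+w)\le e^{CL}$ *for* $|w|\le\rho$.
4. $F(\delta+a+ib)\le F(\delta)\exp\big(\Lambda a+Mb^2/(2a)\big)$ *for* $a>0$.

*Proof.* (1) Take expectations under $m_0$, and let $Z_s=e^{-\Lambda s/2}m_s/m_0$. For $s\le1/(4\kappa)$ use (8) with $p=1/(4\kappa s)$. For larger $s$ use $p=1$. In both cases,

$$\mathbb E[Z_s;Z_s>1]\le\mathbb EZ_s^p\le e^{-\Lambda/(8\kappa)+r_+L/2}=e^{-2L}.$$

Moreover,

$$W/m_0\le2+\int_0^\infty\Lambda e^{-\Lambda s/2}Z_s\mathbf 1\{Z_s>1\}\,ds.$$

By Markov's inequality, $W>3m_0$ has probability at most $2e^{-2L}\le h(0)/2$. Therefore $h(0)\le3F(0)+h(0)/2$.

(2) We have $W\ge e^{-1}\Lambda\int_0^{1/\Lambda}m_s\,ds$. By Jensen's inequality,

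$$W^{1-p}\le e^{p-1}\Lambda\int_0^{1/\Lambda}m_s^{1-p}\,ds.\tag{11}$$

Take $p=1/(4\kappa\tau)\ge4$ and $\gamma=1/(p-1)$. Since $|D_\delta/m_\delta|\le1$, Hölder's inequality gives

$$F(\delta)\le h(\delta)^{1-\gamma}\Big(\int m_\delta^pW^{1-p}\Big)^\gamma.$$

Now apply (11) and (8).

(3) Apply (11) and (8) with $p=2$.

(4) Put $f=D_w/W$, $\mathcal D=\int W\Gamma(f)$ and $I=\int\bar f\,\mathcal AD_w$. Integration by parts gives

$$I=-\mathcal D-\int f\,\Gamma(\bar f,W).$$

The boundary terms at $x_g=0$ vanish because they carry the factor $x_g^{r_g}$. At infinity, $D_w$ and its derivatives decay exponentially in $|x|_1$, whereas (10) gives $1/W=O(e^{2\sqrt{M|x|_1}})$.

A second integration by parts and (10) yield

$$\operatorname{Re}I=-\mathcal D+\tfrac12\int|f|^2\mathcal AW\le-\mathcal D+\tfrac12\Lambda F,\qquad|\operatorname{Im}I|\le\sqrt{MF\mathcal D}.$$

Along the segment $w=\delta+y(a+ib)$, it follows that

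$$\frac{dF}{dy}=2\operatorname{Re}[(a+ib)I]\le\Lambda aF-2a\mathcal D+2|b|\sqrt{MF\mathcal D}\le\Big(\Lambda a+\frac{Mb^2}{2a}\Big)F.$$

Integrate over $0\le y\le1$. ∎

**Continuing backward in time.**

**Lemma 6.** *Let $\kappa\ge1$, and let $u$ be subharmonic near the closed unit disc. Suppose that, on the disc, $u\le1$ and $u(a+ib)\le a+\kappa b^2/a$ for $a>0$. Then $u(w)\le C|w|^{1/2}$ on the disc, and*

$$u(-d)\le C\kappa d\log^2\frac e{\kappa^2d}\qquad(0<d\le\kappa^{-2}).$$

*Proof.* Write $\zeta=-w$. For $\alpha\in(\pi/2,\pi]$ put $\beta=\pi/(2\alpha)$, and consider the sector $|\zeta|<1$, $|\arg\zeta|<\alpha$. We claim that on this sector

$$u(-\zeta)\le(1+\kappa\tan^2\alpha)\operatorname{Re}(\zeta^\beta-\zeta)+\frac4\pi\operatorname{Re}\arctan(\zeta^\beta).\tag{12}$$

On the straight sides, $\zeta^\beta$ is imaginary, and (12) is the hypothesis. On the arc, the first term is nonnegative and the second equals one. The maximum principle, with the corners as exceptional points, proves (12).

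Taking $\alpha=\pi$ gives $u(w)\le C|w|^{1/2}$, where we may take $C\ge1$. Consequently $\kappa u(w/\kappa^2)/C$ satisfies the hypotheses with $\kappa=1$. It remains to treat that case.

Let $\ell=\log(e/d)$ and $\alpha=\pi/2+1/\ell$. Then $\tan^2\alpha\le\ell^2$ and $d^\beta\le ed$. Thus (12) gives $u(-d)\le Cd\ell^2$. ∎

Put $F_*=\max(F(\delta),e^{-2L})$. By Lemma 5(3–4) and (10), the function

$$u(w)=\frac1{CL}\log\frac{F(\delta+\rho w)}{F_*}$$

satisfies the hypotheses of Lemma 6. Evaluating at $w=-16\kappa/t$ gives

$$F_*\ge F(0)e^{-C\Psi}\ge\tfrac16h(0)e^{-C\Psi},$$

with $C$ independent of $C_1$. By (4), the right side exceeds $e^{-2L}$ when $C_1$ and $n$ are large. Hence $F_*=F(\delta)$.

Lemma 5(2) now gives $h(\delta)\ge F(\delta)e^{-C-CL\gamma}$. Finally, $L\gamma\le C+6L\kappa/t\le C+6\Psi$ by (4). This proves the upper bound. ∎

## Supplementary Note 2: Lower bound in Theorem 1

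We place a small signal at the boundary between a rare state and a background population, where added noise erases it fastest. With many genes, we repeat the signal around many random states, as in random coding<sup>16</sup>. The signal itself comes from the classical Müntz–Szász distance formula<sup>17</sup>.

**Reduction to Gaussian noise.** For $\vartheta\in\mathbb R^G$, set $\lambda_g=(\lambda_0+\sqrt{2\lambda_0}\,\vartheta_g)_+$ and let $\lambda_0\to\infty$. Then $(X_g-\lambda_0)/\sqrt{2\lambda_0}$ converges weakly to $N(\vartheta_g,1)$.

The count $Y_g$ is a fixed negative binomial variable plus a compound Poisson sum, with rate $\lambda_g$ and geometric summands of mean $t$. Add an independent uniform variable on $[0,1]$, which leaves $\Delta$ unchanged. By the local limit theorem for lattice sums, $(Y_g-t\lambda_0)/(t\sqrt{2\lambda_0})$ then converges in total variation to $N(\vartheta_g,1+\delta)$. In this note $\delta=1/(2t)$.

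Both limits pass to mixtures over $\vartheta$. The divergence $\Delta$ is weakly lower semicontinuous and is continuous in total variation. Write $f^\delta=f*N(0,\delta I)$. It therefore suffices to construct mixtures $p,q$ of spherical Gaussians of variance at least one, in dimension at most $G$, such that

$$\Delta(p,q)>1/n,\qquad\Delta(p^\delta,q^\delta)\le Ce^{-c\Psi}\Delta(p,q).\tag{13}$$

For a small constant $c_0$, put

$$M=\max(G,L),\qquad\ell=\lfloor c_0L\rfloor,\qquad\rho=\sqrt{\ell/M},\qquad\Psi'=\Psi(\ell,1/\rho,1/\delta).$$

Then $\Psi'\asymp\Psi$. Apart from this comparison and the lower limit on $n$, the constants below do not depend on $c_0$. Since $\mathcal E\ge1$, we may assume that $\Psi'$ exceeds a large constant.

**A rare state and a background.** There are two cases.

- If $G\le L$, work in dimension one. Take $k_0=N(0,1)$, $k_1=N(\sqrt M,1)$, $\epsilon=e^{-M/2}$ and $J=1$.
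- If $G>L$, work in dimension $M$. Take $k_0=N(0,2I)$, $k_1=N(\theta,I)$, $\epsilon=2^{-M/2}$ and $J=\lfloor1/\epsilon\rfloor$. Here $\theta$ lies in the shell $\big||\theta|^2-M\big|\le2\sqrt M$.

Let $S_\delta=\log(\epsilon k_1^\delta/k_0^\delta)$, $S=S_0$ and $\beta=\delta/(2+2\delta)$. We consider $S_\delta$ under $k_1^\delta$.

In the first case it is Gaussian with mean $-\beta M$ and variance $M/(1+\delta)$. In the second, for a standard Gaussian vector $\xi$,

$$S_\delta=\mathrm{const}-\frac{|\xi-\sqrt{1+\delta}\,\theta|^2}{2(2+\delta)},\qquad\mathbb ES_\delta=\frac M2\log(1-\beta)+\frac{|\theta|^2-M}{2(2+\delta)}.$$

Condition on the component of $\xi$ along $\theta$, and apply Stirling's formula to the $\chi^2_{M-1}$ density. In both cases, for large $M$, we obtain:

**(A)** The densities of $S$ and $S_\delta$ are at most $C/\sqrt M$. The density of $S$ is at least $c/\sqrt M$ on $[0,\sqrt M]$.

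The formulas for the means, with the Gaussian and chi-squared moment generating functions, give:

**(B)** $|\mathbb ES|\le\sqrt M$ and $\mathbb ES_\delta\le\sqrt M-c\delta M$. For $|u|\le1$, the centered moment generating functions of $S$ and $S_\delta$ are at most $e^{CMu^2}$.

We also need the effect of noise on exponential tilts. Let $\zeta=a+i\omega$, where either $\omega=0$ and $0<a\le1/4$, or $a=1/4$.

**(C)** If $\delta(1+\omega^2)$ is below a small constant, then for some $a'\in[a/2,a]$,

$$\big|(k_1e^{-\zeta S})^\delta\big|\le e^{-c\delta M(a+\omega^2)}\,k_1^\delta e^{-a'S_\delta}.$$

To prove (C) in the first case, complete the square to get

$$(k_1e^{-\zeta S})^\delta=e^{-\beta M\zeta(1-\zeta)}k_1^\delta e^{-\zeta S_\delta}.$$

In the second case, $k_1^{1-\zeta}k_0^\zeta$ is a complex Gaussian with precision $1-\zeta/2$ and linear coefficient $(1-\zeta)\theta$. Convolution divides both by $(1+\delta)(1-\beta\zeta)$. Comparing coefficients, and then values at $x=0$, gives

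$$(k_1e^{-\zeta S})^\delta=\exp\Big(-\frac{|\theta|^2}2(\zeta-\zeta')+\frac M2\mathcal R\Big)k_1^\delta e^{-\zeta'S_\delta},$$

where

$$\zeta-\zeta'=\frac{\beta\zeta(1-\zeta)}{1-\beta\zeta},\qquad\mathcal R=\zeta'\log(1-\beta)-\log(1-\beta\zeta)=O\big(\beta^2|\zeta|(1+|\zeta|)\big).$$

For the permitted $\zeta$, both $\operatorname{Re}\,\zeta(1-\zeta)$ and $|\zeta|(1+|\zeta|)$ are of order $a+\omega^2$. This proves (C), with $a'=\operatorname{Re}\zeta'$.

**The signal.** Let $\sigma(s)=1/(1+e^{-s})$, and define

$$\|f\|_\delta^2=\int\frac{|f^\delta|^2}{k_1^\delta+k_0^\delta/\epsilon}.$$

Cauchy–Schwarz gives $\|f\|_\delta\le\|f\|_0$. Also $\|k_1\phi(S)\|_0^2=\mathbb E[|\phi(S)|^2\sigma(S)]$.

**Lemma 7.** *There are $V\in[\ell^{-3/2},1]$ and a real function $\phi(s)=\sum_ic_ie^{-\zeta_is}$, with $0\le\zeta_i\le2\rho$ and $\sum_i|c_i|\le C^\ell$, such that, uniformly in $\theta$,*

$$\mathbb E[\phi(S)^2;\,S\ge0]\ge cV,\qquad\|k_1\phi(S)\|_\delta^2\le CVe^{-c\Psi'}.$$

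*Proof.* If $\delta>\rho/64$, take $\phi=V=1$. The first bound follows from (A). For the second, use (B) with $u$ a small multiple of $\delta$:

$$\|k_1\|_\delta^2=\mathbb E\sigma(S_\delta)\le\mathbb Ee^{uS_\delta}\le Ce^{-cM\delta^2}.$$

In this range $M\delta^2\asymp\Psi'$.

Otherwise choose $\zeta_*=a+i\omega$ by

$$(a,\omega)=\begin{cases}\big(\frac14\sqrt{\rho^3/\delta},\ 0\big),&\rho^3\le\delta\le\rho/64,\\[2pt] \big(\frac14,\ \frac1{4\pi}\log(\rho^3/\delta)\big),&\delta<\rho^3.\end{cases}$$

For small $c_0$, we have $2\rho\le a\le1/4$, and (C) applies. By (3) and (4),

$$\delta M(a+\omega^2)\asymp\Psi',\qquad\ell\rho e^{-2\pi\omega}/a=4\ell\sqrt{\delta/\rho}\ge c\Psi'.\tag{14}$$

Put $V=1/(a\sqrt M)\le1$. Since $\Psi'$ is large, (14) gives $a\le\ell\rho$, so $V\ge\ell^{-3/2}$.

Write $e_\zeta(s)=e^{-\zeta s}$, and set $\zeta_i=\rho(1+i/\ell)$ for $1\le i\le\ell$. Let $\phi$ be the projection of $e_{\zeta_*}$ onto the span of the $e_{\zeta_i}$ in $L^2(\sigma\,ds)$. In this space,

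$$\langle e_\zeta,e_{\zeta'}\rangle=\pi/\sin\pi(\zeta+\bar\zeta').$$

Thus the functions $\cos(\pi\zeta)e_\zeta/\sqrt\pi$ have Gram matrix $1/(T+\bar T')$, where $T=\tan\pi\zeta$. For these normalized functions, the projection coefficients $\tilde c_i$ are given by the partial fraction expansion

$$\frac1{T_*+y}-\sum_i\frac{\tilde c_i}{T_i+y}=\frac1{T_*+y}\prod_i\frac{(y-T_i)(T_*-T_i)}{(y+T_i)(T_*+T_i)}.$$

Indeed, vanishing at each $y=T_i$ is the orthogonality condition. Taking residues gives

$$|\tilde c_j|\le2\prod_{i\ne j}\frac{T_i+T_j}{|T_i-T_j|}\le2\prod_{i\ne j}\frac{C\ell}{|i-j|}\le C^\ell.$$

Since $|\cos\pi\zeta_*|\ge2^{-1/2}$, the required coefficient bound follows.

Evaluating at $y=\bar T_*$ gives the squared relative error of the projection:

$$\eta^2=\prod_i\Big(1-\frac{4T_i\operatorname{Re}T_*}{|T_*+T_i|^2}\Big)\le\exp(-c\ell\rho e^{-2\pi\omega}/a)\le e^{-c\Psi'}.$$

Here $T_*\asymp a$ when $\omega=0$. When $a=1/4$, we have $|T_*|=1$ and $\operatorname{Re}T_*=1/\cosh2\pi\omega$.

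The integrals of $|e_{\zeta_*}|^2\sigma$ over $\mathbb R$ and over $[0,1/a]$ are both of order $1/a$. As $\eta$ is small, $\int_0^{1/a}|\phi|^2\sigma\ge c/a$. By (A), (C) and (14),

$$\|k_1\phi(S)\|_\delta\le\|k_1e_{\zeta_*}(S)\|_\delta+\|k_1(\phi-e_{\zeta_*})(S)\|_0\le C\sqrt V\,e^{-c\Psi'}.$$

Replace $\phi$ by its real or imaginary part, whichever has the larger weighted square integral on $[0,1/a]$. The upper bounds are preserved. Since $1/a\le\sqrt M$, (A) gives the required lower bound. ∎

**The two populations.** Put $\phi^+=\sum_i|c_i|e_{\zeta_i}$. By (B) and $M\zeta_i^2\le4\ell$, there is $A=e^{C\ell}$ such that

$$\int k_1\phi^+(S)\le A,\qquad \phi^+\le A\ \text{ on }[0,\infty).$$

We have $\epsilon\le2^{-M/2}$ and $\Psi'\le CM$. For small $c_0$, therefore,

$$A^2\epsilon\le Ve^{-c\Psi'}.\tag{15}$$

In the second case, draw $\theta_1,\dots,\theta_J$ independently from $N(0,I)$ conditioned on the shell. Write $k_j$ and $S^j$ for the corresponding copies of $k_1$ and $S$. The shell has probability at least 1/2 by Chebyshev's inequality, so $\mathbb Ek_j\le2k_0$. In the first case there is a single, nonrandom copy.

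Let $\chi_j$ be independent random signs, let $\mu_j=\int k_j\phi(S^j)$, and let $\tau=c_1V/A^3$ for a small constant $c_1$. Define

$$m=k_0+\epsilon\sum_{j=1}^Jk_j\big(1+\tau\phi^+(S^j)\big),\qquad D=\tau\epsilon\sum_{j=1}^J\chi_j\big(k_j\phi(S^j)-\mu_jk_0\big).$$

Then $\int D=0$ and $Z=\int m\in[1,3]$. Each $k_je^{-\zeta_iS^j}$ is a positive multiple of a spherical Gaussian of variance at least one. Since $\tau\epsilon JA\le1$, all coefficients in $m\pm D$ are nonnegative. Thus $p,q=(m\pm D)/Z$ are admissible. Their divergence after adding noise is $I_\delta/Z$, where $I_\delta=\int(D^\delta)^2/m^\delta$.

Averaging over the signs removes all cross terms. Since $m\ge k_0+\epsilon k_j$ and $\|k_0\|_\delta^2\le\epsilon$, Lemma 7 and (15) give

$$\mathbb EI_\delta\le C\tau^2\epsilon JVe^{-c\Psi'}.\tag{16}$$

For the lower bound, condition on the first copy. Jensen's inequality gives

$$\mathbb EI_0\ge\tau^2\epsilon^2J\ \mathbb E\int\frac{(k_1\phi(S^1)-\mu_1k_0)^2}{3k_0+\epsilon k_1(1+\tau\phi^+(S^1))+\tau b},$$

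where $b=\mathbb E[k_2\phi^+(S^2)]$ in the second case and $b=0$ in the first.

On the set $\{S^1\ge0,\ \tau b\le k_0\}$, the denominator is at most $6\epsilon k_1$, and $|\mu_1k_0|\le A\epsilon k_1$. Under the average law $\mathbb Ek_1$, the event $\tau b>k_0$ has probability at most $2\tau\int b\le2\tau A$. Hence, by Lemma 7,

$$\mathbb EI_0\ge\tfrac16\tau^2\epsilon J\Big(\tfrac12(cV-2\tau A^3)-A^2\epsilon^2\Big)\ge c\tau^2\epsilon JV.\tag{17}$$

The last step uses small $c_1$, large $\Psi'$ and (15).

By (16) and (17), $\mathbb EI_\delta\le\alpha\,\mathbb EI_0$ with $\alpha=Ce^{-c\Psi'}$. Some realization therefore satisfies $I_0-I_\delta/(2\alpha)\ge\frac12\mathbb EI_0$. For it,

$$I_\delta\le2\alpha I_0,\qquad I_0/Z\ge\epsilon Je^{-C\ell}.$$

In both cases $\epsilon J\ge e^{-L/2}$. Thus $I_0/Z>e^{-L}$ for small $c_0$, which proves (13). ∎

## Supplementary Note 3: Proof of Theorem 2

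In model (2), $X_g^{(s)}$ has the law of $(z_g+s)\xi_g$, with independent $\xi_g\sim\mathrm{Gamma}(r_g)$. List the states as $z^1,\dots,z^K$, and put $m_i=(P_i+Q_i)/2$ and $d_i=(P_i-Q_i)/2$. Draw $I$ with law $m$, independently of $\xi$.

The likelihood ratio of state $i$ to state $I$, continued to complex time, is

$$\ell_i(w)=\prod_g\varrho_g^{r_g}e^{(1-\varrho_g)\xi_g},\qquad\varrho_g=\frac{z_g^I+w}{z_g^i+w}.$$

Set $U=\sum_id_i\ell_i$, $V=\sum_im_i\ell_i$ and $f=U/V$. For real $s\ge0$, we have $V(s)\ge m_I$, $|f(s)|\le1$ and $h(s)=\mathbb Ef(s)^2$.

**Lemma 8.** *For $|w|\le1/4$ and $s\ge0$,*

$$\mathbb E\big[|\ell_i(w)|^{1/2}\mid I\big]\le1,\qquad\mathbb E\big[\ell_i(s)^{1/2}e^{\ell_i'(s)/(8\ell_i(s))}\mid I\big]\le1.$$

*Proof.* Both expectations factor over genes, so consider one gene.

The first equals $\big(2|\varrho|^{1/2}/(1+\operatorname{Re}\varrho)\big)^r$. Write

$$\log\varrho=\alpha+i\beta=\int_{z^i}^{z^I}\frac{du}{u+w}.$$

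The arguments of $u+w$ have a common sign and absolute value at most $\arcsin(1/4)$. Therefore $|\beta|\le\frac13\min(1,|\alpha|)\le|1-e^{-\alpha/2}|$. It follows that

$$1+\operatorname{Re}\varrho-2|\varrho|^{1/2}\ge e^\alpha\big[(1-e^{-\alpha/2})^2-\beta^2/2\big]\ge0.$$

For the second expectation, put

$$\tau=\frac{1-\varrho}{1+\varrho},\qquad y=\frac{\varrho'}{8\varrho}=\frac{1-\varrho}{8(z^I+s)}.$$

Since $z^I+s\ge\max(1,\varrho)$, we have $|y|\le|\tau|/4$. The expectation equals

$$\Big(\frac{\sqrt{1-\tau^2}\,e^y}{1+y(1-\tau)}\Big)^r.$$

The logarithm of the base is at most $-\tau^2/2+y\tau+4y^2\le0$. ∎

The first bound and subadditivity of the square root give

$$\mathbb E\big(|U(w)|/V(0)\big)^{1/2}\le\Big(\sum_i\sqrt{m_i}\Big)^2\le K.\tag{18}$$

Next, $V'/V$ is the average of the $\ell_i'/\ell_i$ with weights $m_i\ell_i/V\le\sqrt{m_i\ell_i/m_I}$. Jensen's inequality and the second bound give $\mathbb Ee^{V'/(8V)}\le K$. Applying Jensen's inequality again over $[0,s]$,

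$$\mathbb E\big(V(s)/V(0)\big)^{1/(8s)}\le K.\tag{19}$$

Let $\delta=1/t$. Let $\omega$ be harmonic measure from zero in the disc $|w|<1/4$ slit along $[\delta,1/4]$. By Beurling's estimate, the circle has mass $q\le C\sqrt\delta$. Since $\operatorname{Re}w$ is harmonic, $\int_{\rm slit}s\,d\omega\le q/4$. Subharmonicity of $\log|U|$ gives

$$\log f(0)^2\le\int_{\rm slit}\log f(s)^2\,d\omega+\int_{\rm slit}16s\log\Big(\frac{V(s)}{V(0)}\Big)^{\frac1{8s}}d\omega+\int_{\rm circle}4\log\Big(\frac{|U(w)|}{V(0)}\Big)^{\frac12}d\omega.$$

The last two integrals have total weight $\gamma\in[4q,8q]$, and $\gamma\le1/2$ for $t\ge C$. The first has weight $1-q$ and a nonpositive integrand, so we may reduce its weight to $1-\gamma$. The weights now sum to one.

Exponentiate and apply the generalized Hölder inequality. By (5), (18) and (19),

$$h(0)\le h(\delta)^{1-\gamma}K^\gamma.$$

Hence $n_t\le n_\infty(Kn_\infty)^{2\gamma}$, which proves (a).

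For (b), round each state to the center of a covering ball, obtaining $P'$ and $Q'$. Between two states, the expression laws satisfy

$$H^2=1-\prod_g\cosh\big(\tfrac12\log(z_g/z_g')\big)^{-r_g}\le d(z,z')^2/8.$$

Rounding thus moves each expression law and each count law by at most $c/\sqrt n$ in $H$. Since $H(P_X,Q_X)\ge1/\sqrt{2n}$, for small $c$ we have $H(P'_X,Q'_X)\ge\frac12H(P_X,Q_X)$. Part (a) gives $H(P'_Y,Q'_Y)\ge c'H(P_X,Q_X)$ with a universal $c'$. Decreasing $c$ and using the triangle inequality proves (b). ∎

## Supplementary Note 4: Proofs of the design consequences

**Proof of Corollary 3a.** We use the reduction to testing of Donoho and Liu<sup>18</sup>, with the following theorem of Le Cam and Birgé<sup>19</sup>. If two convex sets of laws on a countable space satisfy $H^2\ge d$ for every cross pair, then some test on $N$ independent samples has both errors at most $e^{-Nd}$.

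Suppose $|T(P)-T(Q)|>2\varepsilon$. The given design distinguishes the two populations, so

$$0.8\le\mathrm{TV}(P_X^{\otimes n},Q_X^{\otimes n})\le\sqrt{2n/n_\infty}.$$

Thus $n_\infty\le4n$. Theorem 1 gives $H^2(P_Y,Q_Y)\ge c/n$ at depth $t^*$.

Partition $\mathcal P$ into the convex sets $\mathcal P_i=\{i\varepsilon\le T<(i+1)\varepsilon\}$, omitting empty ones. Let $P\in\mathcal P_i$ and $Q\in\mathcal P_j$ with $|i-j|\ge3$, and put $u=2/(|i-j|-1)$. Apply the previous bound to $P$ and $(1-u)P+uQ$. Convexity of $H^2$ gives

$$H^2(P_Y,Q_Y)\ge c|i-j|/n.$$

Run one test for every such pair of indices, on the same $Cn$ cells. By a geometric union bound, the true index wins all its tests with probability at least 0.9. On that event, any index that wins all its tests is within two of the true one. Report the midpoint of its interval. ∎

**Proof of Corollary 3b.** We have $\mathbb E(1+1/(\mu t))^{Y_g}\le2$. Hence $Y$ lies in a box with $C(t\log N)^G$ points, except with probability $1/N$. Here $C$ depends on $G$ and $\mu$. The empirical count law $\hat p$ therefore satisfies

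$$\mathbb EH^2(\hat p,P_Y)\le\sum_y\min\big(P_Y(y),1/N\big)\le C(t\log N)^G/N.$$

Choose $\hat P$ in the class to minimize $H(\hat P_Y,\hat p)$ up to $N^{-1/2}$. Then $\mathbb E\Delta(\hat P_Y,P_Y)$ obeys the same bound with a larger constant.

Put $n'=10^5n$. By Theorem 1 and Markov's inequality, the stated values of $N$ ensure that, with probability at least 0.995,

$$\Delta(\hat P_Y,P_Y)<\frac1{n'\,\mathcal E(G,n',t)}.$$

By the definition of $\mathcal E$, this implies $\Delta(\hat P_X,P_X)<1/n'$. Output $n$ independent draws from $\hat P_X$. The total variation error is at most $0.005+\sqrt{2n/n'}<0.01$. ∎

**Proof of Proposition 4.** This is a standard sparse mixture calculation<sup>20</sup>. Put $\alpha=\log(1+1/t)$ and $\beta=\log(1+1/(3t))$. The two states have geometric count laws

$$f_1(y)\asymp t^{-1}e^{-\alpha y},\qquad f_3(y)\asymp t^{-1}e^{-\beta y}.$$

For $t\ge1$, both $\beta$ and $\alpha-2\beta$ are positive and of order $1/t$. We have

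$$\frac1{n_t}\asymp\sum_y\frac{p^2(f_3-f_1)^2}{f_1+pf_3}.$$

Each term is at most $Ct^{-1}\min\big(p^2e^{(\alpha-2\beta)y},\,pe^{-\beta y}\big)$. The two expressions cross at $y_0=\log(1/p)/(\alpha-\beta)$, and the bound is of the correct order for $y\ge y_0$. Summing the two geometric series gives

$$1/n_t\asymp pe^{-\beta y_0}=p^{\alpha/(\alpha-\beta)}.$$

The function $\gamma(t)=\alpha/(\alpha-\beta)-3/2$ is continuous and positive, and equals $1/(4t)+O(t^{-2})$. Thus $\gamma(t)\asymp1/t$. The same calculation with an integral, $\alpha=1$ and $\beta=1/3$ gives $n_\infty\asymp p^{-3/2}$.

Finally, $t\,n_t\asymp p^{-3/2}\,t\,e^{\gamma(t)\log(1/p)}$. This is within a constant factor of its minimum only when $t\asymp\log(1/p)$. ∎
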